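# Empirical Bayes Regression With Many Weak Regressors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study linear regression with $T$ observations, $K$ orthonormal regressors, and Gaussian errors of known variance. The *gain* of an estimator is the reduction in standardized quadratic loss relative to setting every coefficient to zero. It is proportional to the out-of-sample $R^2$. Let $\Gamma$ be the expected gain of the best permutation-equivariant rule, chosen with knowledge of the coefficients. We construct one empirical Bayes estimator whose expected gain is $(1-o(1))\Gamma$ whenever $\Gamma/(\log K)^{3/2}\to\infty$. No sparsity, moment or boundedness condition is placed on the coefficients. This rate is exact. Over the class $\Gamma\ge\lambda(\log K)^{3/2}$, the limiting share of $\Gamma$ that any estimator can guarantee is below one for every fixed $\lambda$, and it tends to zero with $\lambda$. The positive result extends, in probability, to an unknown variance when $K/T$ is bounded below one, and to non-Gaussian errors under restrictions on the design. It also extends to independent Gaussian regressors, possibly with $K>T$, when the population $R^2$ is $o(1/\log K)$ and $(\log K)^3=o(T)$.

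**Key Words:** Weak signals, equivariant estimation, compound decisions, out-of-sample $R^2$, shrinkage estimation

## 1. Introduction

This paper asks how weak the coefficients of a large regression can be before it becomes impossible to learn how to shrink them. Knox, Stock and Watson (2004), hereafter KSW, sought an estimator that does as well as the best rule that treats $K$ orthonormal regressors symmetrically. Their criterion was an excess risk of $o(K)$, in units of the variance of one OLS coefficient. Later work also uses the ratio of an estimator's risk to that of an oracle [e.g. Brown and Greenshtein (2009), Jiang and Zhang (2009)].

With weak regressors, both criteria can be met by ignoring the data. Suppose that half of the standardized coefficients equal $K^{-1/5}$ and half equal $-K^{-1/5}$. The zero estimator has risk $K^{3/5}$, and the oracle improves on it by about $K^{1/5}$. So the zero estimator has excess risk $o(K)$ and a risk ratio tending to one. Yet that improvement is the entire value of the regressors to a forecaster. It is what an out-of-sample $R^2$ measures, and what KSW examine when they compare their estimators with the restricted one in their application.

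We therefore judge an estimator by the share of the oracle's improvement, $\Gamma$, that it delivers. The paper makes three main contributions, each for the Gaussian model with known variance.

The first concerns the benchmark. Once $\Gamma/\log K\to\infty$, three oracles have asymptotically the same gain. They are the best equivariant rule, the Bayes rule whose prior is the empirical distribution of the coefficients, and the best order-preserving transformation of the OLS estimates chosen in hindsight.

The second is an estimator that attains this gain whenever $\Gamma/(\log K)^{3/2}\to\infty$, uniformly over all such coefficient vectors. They may be dense, sparse, or any mixture of the two.

The third is a converse. No estimator, equivariant or not, has this property under a weaker condition on $\Gamma$. Below the threshold, no estimator can guarantee a nonvanishing share.

The closest earlier results bound the difference or the ratio of risks.

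- Jiang and Zhang (2009) prove ratio optimality among separable rules under a moment condition, when the oracle's total risk dominates $(\log K)^5$.
- Polyanskiy and Wu (2021) show that the worst-case excess risk is at least of order $(\log K/\log\log K)^2$ for compactly supported priors, and $(\log K)^2$ for subgaussian ones. A worst-case bound on excess risk therefore cannot locate our threshold.
- Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025) compare the equivariant and separable oracles under restrictions on the size of the coefficients. Ignatiadis and Kankanala (2026) bound the regret of nonparametric Bayes rules in the compound problem.
- Shen and Xiu (2025) ask whether ridge and the Lasso beat the zero forecast under weak signals. We ask what the best possible procedure can do.

Several devices are borrowed. Splitting a Gaussian observation by adding noise is the data fission of Leiner, Duan, Wasserman and Ramdas (2023). Ignatiadis and Sun (2024) proposed regressing one resulting copy on the other for empirical Bayes estimation. The role of a smoothing variance of order $o(1/\log K)$ was noted by Brown and Greenshtein (2009). Geometric blocks for monotone sequences go back to Birgé (1987), and our selection step is in the style of Birgé and Massart (2001). The priors in the converse are built from the sparse mixtures of Ingster (1997) and Donoho and Jin (2004). To our knowledge, the threshold, the unrestricted comparison of oracles, and the approximation argument in Lemma 4 are new.

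Section 2 defines the gain, the oracles and the estimator. Section 3 gives the results for the Gaussian model, and Section 4 relaxes its assumptions. Section 5 returns briefly to KSW's application. Proofs are in the Appendix.

## 2. Risk and Estimators in the Gaussian Model

### 2.1 Model, Risk and Gain

The model is

$$y=X\beta+\varepsilon,\qquad T^{-1}X'X=I_K,\qquad \varepsilon\mid X\sim N(0,\sigma^2I_T),\tag{2.1}$$

where the distribution of $X$ does not involve $\beta$. Until Section 4, $\sigma$ is known and set to one. With $b=\sqrt T\beta$, the OLS estimator $\hat b=T^{-1/2}X'y\sim N(b,I_K)$ is sufficient. Throughout, $K\ge3$, $L=\log K$, and limits are taken as $K\to\infty$.

The realized gain of an estimator $\tilde b$ is

$$D(b,\tilde b)=\|b\|^2-\|\tilde b-b\|^2=2b'\tilde b-\|\tilde b\|^2.\tag{2.2}$$

Consider a new, independent observation whose regressors have second moment matrix $I_K$. Using $\tilde b$ instead of zero lowers its mean squared forecast error by $D/T$. Maximizing $ED$ is the same as minimizing quadratic risk.

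### 2.2 Bayes and Equivariant Oracles

Let $G$ be the empirical distribution of $b_1,\dots,b_K$. Let $\theta\sim G$ and $Y=\theta+Z$, with $Z$ an independent standard normal variable. Write $m$ for the density of $Y$ and $\delta(t)=E(\theta\mid Y=t)$. Among rules that apply one function to every coordinate, $\delta$ has the largest expected gain,

$$\Lambda(b)=K\int\delta^2m.\tag{2.3}$$

An estimator is *equivariant* if permuting $\hat b$ permutes the estimator in the same way (in distribution, if it is randomized). Our main benchmark is

$$\Gamma(b)=\sup\{ED(b,\tilde b):\tilde b\text{ equivariant}\}.\tag{2.4}$$

Finally, let $\mathcal M(\hat b)$ be the set of vectors $u$ with $u_i\ge u_j$ whenever $\hat b_i\ge\hat b_j$, and define

$$\Gamma^*(b)=E\max_{u\in\mathcal M(\hat b)}D(b,u).\tag{2.5}$$

This oracle sees both $b$ and the data. Its choices include ridge, the Lasso, hard thresholding and every coordinatewise posterior mean, with all tuning constants set in hindsight.

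### 2.3 The Rank-Block Empirical Bayes Estimator

Fix $0<\eta\le1$ and $A\in\mathbb R^K$. Rank a set of indices by decreasing $A_i$. Its *top blocks* are the sets of ranks $k$ that share a value of $\lfloor\log k/\log(1+\eta)\rfloor$. *Bottom blocks* are defined in the same way with the order reversed.

Let $t_K=\max\{\sqrt{2L}-4,\,1\}$, and cut $[-t_K,t_K]$ into $\lceil2t_K/\eta\rceil$ equal *cells*. Define two subspaces of $\mathbb R^K$.

- $V_1(A,\eta)$ consists of the vectors that are constant on each intersection of a top block and a bottom block of $\{1,\dots,K\}$.
- $V_2(A,\eta)$ is spanned by the indicators of the top blocks of $\{i:A_i>t_K\}$, the indicators of the bottom blocks of $\{i:A_i<-t_K\}$, and, for each cell, the vector with entries $e^{A_i^2/4}1\{A_i\in\text{cell}\}$.

Draw $W\sim N(0,I_K)$ independently of the data. For integers $1\le j\le L$, put $\tau_j=1/(jL)$ and

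$$A^{(j)}=\sqrt{1-\tau_j}\,\hat b+\sqrt{\tau_j}\,W,\qquad B^{(j)}=\sqrt{\tau_j}\,\hat b-\sqrt{1-\tau_j}\,W.\tag{2.6}$$

These are independent normal vectors with identity covariance and means $\sqrt{1-\tau_j}\,b$ and $\sqrt{\tau_j}\,b$. For $k=1,2$, let $P_{jk}$ be the orthogonal projection onto $V_k(A^{(j)},1/j)$, let $d_{jk}$ be its rank, and set

$$\ell_{jk}=\tau_j^{-1/2}\big(\|P_{jk}B^{(j)}\|-\sqrt{d_{jk}}-j\big).\tag{2.7}$$

Choose the pair $(j,k)$ with the largest $\ell_{jk}$. The estimator is

$$\hat b^{REB}=\ell_{jk}\,\frac{P_{jk}B^{(j)}}{\|P_{jk}B^{(j)}\|}\quad\text{if }\ell_{jk}>0,\qquad \hat b^{REB}=0\quad\text{otherwise}.\tag{2.8}$$

It is equivariant. Each space has a basis with disjoint supports, so the computation needs only sorting and one-variable regressions. Averaging (2.8) over $W$ removes the randomization and cannot lower the expected gain.

## 3. Efficiency Results in the Gaussian Model

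### 3.1 Connecting the Oracles

**Theorem 1.** *There is an absolute constant $C$ such that, for all $K$, all $b\in\mathbb R^K$ and all $0<\eta\le1$,*

$$\Lambda(b)\le\Gamma(b)\le\Gamma^*(b)\le(1+\eta)\Lambda(b)+C\eta^{-3}\log K.$$

In our notation, KSW's Theorem 2(a) asserts that $\Gamma\le\Lambda$ for every $K$. That assertion fails. For two coefficients $(\mu,-\mu)$ with $\mu\neq0$, the best equivariant rule uses $\hat b_1-\hat b_2$ and strictly beats $\delta$. Theorem 1 supplies a valid replacement.

### 3.2 Efficiency of the Empirical Bayes Estimator

**Theorem 2.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $K\ge C_\eta$ and all $b\in\mathbb R^K$,*

$$E\big[\Gamma^*(b)-D(b,\hat b^{REB})\big]_+\le\eta\,\Gamma(b)+C_\eta(\log K)^{3/2}.$$

If $\Gamma(b)/L^{3/2}\to\infty$, the expected gain is therefore $(1-o(1))\Gamma(b)$. The realized gain is also at least $(1-o_p(1))\Gamma(b)$.

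Because $\Gamma(b)\le\|b\|^2$, the theorem gives excess risk $o(K)$ uniformly on the balls $\|b\|^2\le M^2K$, which is KSW's criterion. It also covers signals that linear shrinkage misses entirely. Suppose that $\lceil L\sqrt K e^{-\mu^2/2}\rceil$ coefficients equal $\mu=\sqrt L/10$ and the rest are zero. The calculation leading to (A.7) gives $\Gamma\sim L^3/100$. The best multiple of $\hat b$ gains only $\|b\|^4/(K+\|b\|^2)\to0$.

### 3.3 The Threshold Is Exact

Define the share of the oracle's gain that can be guaranteed,

$$Q_K(\lambda)=\sup_{\tilde b}\ \inf_{b:\ \Gamma(b)\ge\lambda(\log K)^{3/2}}\frac{ED(b,\tilde b)}{\Gamma(b)}.$$

The supremum is over all estimators, including randomized and non-equivariant ones. The function $Q_K$ is nondecreasing. The zero estimator shows that $Q_K\ge0$, and averaging over permutations of $b$ shows that $Q_K\le1$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\lambda>0$,*

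$$\limsup_{K\to\infty}Q_K(\lambda)\le\min\{C\sqrt\lambda,\ 1-e^{-C(1+\lambda)}\}.$$

*Hence $Q_K(\lambda_K)\to1$ if and only if $\lambda_K\to\infty$, and $Q_K(\lambda_K)\to0$ if $\lambda_K\to0$.*

The exponent has a simple source. Weak coefficients can be of about $\sqrt{\log K}$ statistically distinct sizes. Learning the frequency of one size costs about $\log K$ in risk. The proof of Theorem 2 shows that positivity of $G$ leaves no further directions to be learned, to the accuracy required.

## 4. Results under Alternative Assumptions

In this section $\sigma>0$ is fixed and unknown. The benchmark is $\Gamma_\sigma(b)=\sigma^2\Gamma(b/\sigma)$, the gain of the Gaussian oracle who knows $\sigma$. We write $\hat b^{REB}(x)$ for (2.8) computed with $x$ in place of $\hat b$.

### 4.1 Unknown Variance and Non-Gaussian Errors

Keep $y=X\beta+\varepsilon$ and $T^{-1}X'X=I_K$, and let $X_t'$ denote row $t$ of $X$.

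**Assumption 1.** $K\le\rho T$ for a fixed $\rho<1$, and one of the following holds.

(a) $\varepsilon\mid X\sim N(0,\sigma^2I_T)$.

(b) $X/\sqrt T$ is uniformly distributed over matrices with orthonormal columns and is independent of $\varepsilon$. In addition, $\|\varepsilon\|^2/T=\sigma^2+O_p(T^{-1/2})$.

(c) $X$ is nonrandom and $KL^3\max_t\|X_t\|/\sqrt T\to0$. The errors are martingale differences with conditional variance $\sigma^2$ and uniformly bounded fourth moments.

Case (b) allows serial dependence and any shape of error distribution. If $\max_t\|X_t\|^2=O(K)$, the design condition in (c) reduces to $K^3L^6=o(T)$. For other approaches to approximate normality, see Chen, Deb and Ignatiadis (2026).

Let $\hat\sigma^2$ be the usual unbiased OLS variance estimator. Draw $U$ with density $e^{-|u|}/2$ and $W_0\sim N(0,I_K)$, independently of each other and of everything else. Define

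$$\tilde\sigma=\hat\sigma e^{U/\sqrt K},\qquad \tilde b=\tilde\sigma\,\hat b^{REB}\Big(\frac{\hat b/\tilde\sigma+W_0/L}{\sqrt{1+L^{-2}}}\Big).\tag{4.1}$$

**Theorem 4.** *Under Assumption 1, if $\Gamma_\sigma(b)/L^{3/2}\to\infty$, then the estimator (4.1) satisfies $\Pr\{D(b,\tilde b)\ge(1-\eta)\Gamma_\sigma(b)\}\to1$ for every $\eta>0$.*

### 4.2 More Regressors than Observations

When the population $R^2$ is small, the regressors need not be orthonormalized.

**Assumption 2.** The $X_t$ are i.i.d. $N(0,I_K)$, and $\varepsilon\sim N(0,\sigma^2I_T)$ is independent of $X$. In addition, $L\|\beta\|^2\to0$ and $L^3/T\to0$.

**Theorem 5.** *Suppose that Assumption 2 holds and $\Gamma_\sigma(b)/L^{3/2}\to\infty$.*

*(a) The estimator $\tilde b=T^{-1/2}\|y\|\,\hat b^{REB}(X'y/\|y\|)$ satisfies $\Pr\{D(b,\tilde b)\ge(1-\eta)\Gamma_\sigma(b)\}\to1$ for every $\eta>0$.*

*(b) If the coefficients are instead drawn i.i.d. from the empirical distribution of $b$, no estimator based on $(X,y)$ has average gain above $(1+o(1))\Gamma_\sigma(b)$.*

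The converse in Theorem 3 is proved only for expected gain in model (2.1). None of the results covers feedback from the errors to later regressors.

## 5. Application to Earnings and Education

KSW's Table 3 reports $F=1.87$ for education and $F=1.12$ for earnings, with $K=178$. Estimating $\|b\|^2/\sigma^2$ by $K(F-1)$, the gain of the best linear shrinkage rule is $K(F-1)^2/F$. This is about 72 for education and 2.3 for earnings, while $(\log K)^{3/2}\approx11.8$.

For earnings, the attainable linear gain is thus about 1% of the OLS risk, which an $o(K)$ guarantee cannot resolve. In KSW's table, the parametric empirical Bayes estimator improves on the restricted estimator for education and ties it for earnings.

These figures only indicate scale. The linear gain is a lower bound on $\Gamma$, and our constants were chosen for the proofs, not for $K=178$.

## Appendix

**Definitions and Notation.** The letters $C$ and $c$ denote positive absolute constants, $C_\eta$ depends only on $\eta$, and $\phi$ is the standard normal density. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

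In Lemmas 1–5, $a\in\mathbb R^K$ is arbitrary and $A_i=a_i+Z_i$, with $Z_i$ i.i.d. standard normal. The objects $G,\theta,Y,m,\delta,\Lambda$ are those of Section 2.2 for the vector $a$. Functions act on vectors coordinatewise. Put

$$v(t)=\operatorname{var}(\theta\mid Y=t)=\delta'(t)\ge0,\qquad e=a-\delta(A).$$

Since $\sum_iEh(a_i,A_i)=KEh(\theta,Y)$ for any integrable $h$, every bounded function $g$ satisfies

$$E\,e'g(A)=0,\qquad \sum_iEe_i^2g(A_i)^2=K\int vg^2m.\tag{A.1}$$

**Lemma 1.**

*(a) $|e_i|\le2|Z_i|+\sqrt{2L}$.*

*(b) $K\int v^2m\le CL(\Lambda+1)$.*

*(c) The function $s\mapsto\log\{1+\Lambda(\sqrt s\,a)\}$ is nondecreasing and $CL$-Lipschitz on $[1/2,2]$.*

*(d) $\operatorname{var}\|\delta(A)\|^2\le CL(\Lambda+1)$.*

*Proof.* (a) We use the Jensen argument of Jiang and Zhang (2009):

$$e^{(\delta(t)-t)^2/2}\le E[e^{(\theta-t)^2/2}\mid Y=t]=\{\sqrt{2\pi}\,m(t)\}^{-1}\le Ke^{(t-a_i)^2/2}.$$

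Now set $t=A_i$.

(b) Differentiating $vm=\int(\theta-\delta(t))^2\phi(t-\theta)\,dG(\theta)$ gives

$$(vm)'=-\int(\theta-\delta(t))^2(t-\theta)\phi(t-\theta)\,dG(\theta).$$

Because $\delta$ and $v$ are bounded, integration by parts yields

$$Ev(Y)^2=\int\delta'\,vm=E\big[\delta(Y)(\theta-\delta(Y))^2Z\big].$$

Split the last expectation at $|Z|=4\sqrt L$, and write $\|\cdot\|_p$ for norms under the law of $(\theta,Z)$. The inner part is at most $4\sqrt L\|\delta\|_2\|v\|_2$.

For the outer part, $\theta-\delta(Y)=E(Z\mid Y)-Z$ has eighth moment at most $C$, and $\|Z1\{|Z|>4\sqrt L\}\|_4\le C/K$. By Hölder's inequality the outer part is at most $C\|\delta\|_2/K$. Hence $\|v\|_2^2\le(16L+1)\|\delta\|_2^2+C/K^2$.

(c) For bounded $\theta$, Guo, Wu, Shamai and Verdú (2011) show that

$$\frac{d}{ds}E\operatorname{var}(\theta\mid\sqrt s\,\theta+Z)=-E\big[\operatorname{var}(\theta\mid\sqrt s\,\theta+Z)^2\big].$$

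Let a subscript $s$ refer to the vector $\sqrt s\,a$. Then $\Lambda_s=sK\{E\theta^2-E\operatorname{var}(\theta\mid\sqrt s\,\theta+Z)\}$, so $d\Lambda_s/ds=s^{-1}(\Lambda_s+K\int v_s^2m_s)$. Apply (b).

(d) Let $\zeta=\delta(A_i)$, and let $\zeta'$ be an independent copy based on $Z_i'$. Then $\operatorname{var}\zeta^2=\frac12E(\zeta-\zeta')^2(\zeta+\zeta')^2$.

By (a), the event $|Z_i|\vee|Z_i'|\le4\sqrt L$ contributes at most $CL\,E\zeta^2$. Its complement has probability at most $4K^{-8}$. By (a) and Cauchy–Schwarz it contributes at most $CL(a_i^2+L)K^{-4}$. Finally $a_i^2\le2E\zeta^2+CL$. Sum over the independent coordinates. ∎

**Lemma 2.** *Let $\Xi=\sup\{|e'u|:u\in\mathcal M(A),\ \|u\|\le1\}$. Then $E\Xi^2\le C(L+\sqrt{L\Lambda})$.*

*Proof.* Write $u=u_+-u_-$. By symmetry it is enough to treat $u\ge0$. Relabel so that $A_1>\dots>A_K$, and put $S_k=\sum_{i\le k}e_i$. For $j\ge0$ with $2^j\le K$, let $S_j^*$ be the maximum of $|S_k|$ over $k<2^{j+1}$, $k\le K$. Summation by parts and the inequality $\sum_j2^ju_{2^j}^2\le2\|u\|^2$ give

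$$|e'u|^2\le\Big(\sum_ju_{2^j}S_j^*\Big)^2\le2\|u\|^2\sum_j2^{-j}S_j^{*2}.\tag{A.2}$$

Return to the original labels. Let $n(t)=K\int_t^\infty m$ and $R(t)=\sum_ie_i1\{A_i>t\}$. Define $x_j$ by $n(x_j)=2^{j+2}$, with $x_j=-\infty$ if $2^{j+2}\ge K$.

If $x_j=-\infty$, or if at least $2^{j+1}$ of the $A_i$ exceed $x_j$, then $S_j^*\le\sup_{t\ge x_j}|R(t)|$. By Chernoff's bound the remaining event has probability at most $\exp(-2^{j-1})$. On that event we use $S_j^*\le2^{j+1}\max_i|e_i|$. Lemma 1(a) gives $E\max_ie_i^4\le CL^2$. By Cauchy–Schwarz, these exceptional events contribute at most $CL$ in total to $E\sum_j2^{-j}S_j^{*2}$.

By (A.1), $R(t)$ is a sum of independent terms and has mean zero. Symmetrize with random signs, condition on $A$, and apply Doob's $L^2$ inequality. This gives

$$E\sup_{t\ge x_j}R(t)^2\le16K\int_{x_j}^\infty vm.$$

Also $\sum_j2^{-j}1\{t>x_j\}\le8/(1\vee n(t))$. Since $Km=-n'$, Cauchy–Schwarz and Lemma 1(b) give

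$$K\int\frac{vm}{1\vee n}\le\Big(K\int v^2m\Big)^{1/2}\Big(\int_0^\infty\frac{dx}{(1\vee x)^2}\Big)^{1/2}\le C\sqrt{L(\Lambda+1)}.$$

Substitute these bounds in (A.2). ∎

**Lemma 3.** *Let $u_1\ge\dots\ge u_n\ge0$, and let $\bar u$ replace each entry by its top-block average. Then $\bar u$ is nonincreasing, $\|\bar u\|\le\|u\|$, and $\|u-\bar u\|^2\le\eta\|u\|^2$. There are at most $1+2\eta^{-1}\log n$ blocks.*

*Proof.* Only the error bound needs an argument. A block with first and last ranks $k_0$ and $k_1$ has $k_1-k_0\le\eta k_0$. Its error is at most

$$(k_1-k_0)(u_{k_0}-u_{k_1})^2\le\eta k_0(u_{k_0}^2-u_{k_1}^2)\le\eta\sum_{k=k_0}^{k_1}k(u_k^2-u_{k+1}^2),$$

where $u_{n+1}=0$. The right sides add up to $\eta\|u\|^2$. ∎

**Lemma 4.** *Let $I=[-t_K,t_K]$. If $\Lambda\le L^3$ and $K\ge C_\eta$, then:*

*(a) $K\int_{I^c}m\le e^{C\sqrt L}$.*

*(b) $v\le1$ on $I$.*

*(c) $K\int_{t_K}^\infty\delta_-^2m+K\int_{-\infty}^{-t_K}\delta_+^2m\le\eta\Lambda$.*

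*(d) There is a function $g$, zero off $I$ and a multiple of $e^{t^2/4}$ on each cell, with $K\int_I(\delta-g)^2m\le C\eta\Lambda$.*

*Proof.* Let $r(t)=m(t)/\phi(t)=\int e^{\theta t-\theta^2/2}dG(\theta)$, so that $\delta=r'/r$. Put $\bar t=t_K+2=\sqrt{2L}-2$.

We first show that

$$\sup_{|t|\le\bar t}\big(|r(t)-1|+|r'(t)|\big)\to0,\quad\text{uniformly over }\Lambda\le L^3.\tag{A.3}$$

Let $M_2=E\theta^2$. The best linear rule has gain $KM_2^2/(1+M_2)\le\Lambda$, so $M_2\le CL^{3/2}K^{-1/2}$. Jensen's inequality gives $r(t)\ge\exp(-|t|\sqrt{M_2}-M_2/2)\ge1/2$ for $|t|\le\sqrt{2L}$. It also gives $r(0)\to1$, because $r(0)\le1$.

Since $\delta$ is nondecreasing,

$$L^3\ge K\delta_+(\bar t)^2\int_{\bar t}^{\bar t+1}m\ge c\,\delta_+(\bar t)^2e^{\sqrt{2L}}.$$

The same bound holds for $\delta_-(-\bar t)$. Thus $|\delta|\le CL^{3/2}e^{-\sqrt{L/2}}$ on $[-\bar t,\bar t]$. Integrating $(\log r)'=\delta$ proves (A.3).

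(a) The set $\{|\delta|>1\}$ has mass at most $L^3$ under $Km$. If $t>t_K$ and $|\delta(t)|\le1$, monotonicity gives $r(t)\le2e^{t-t_K}$. So the upper tail has mass at most $L^3+CK\phi(t_K)\le e^{C\sqrt L}$. The lower tail is symmetric.

(b) The function $r''$ is convex, so $2r''(t)\le r'(t+1)-r'(t-1)$. Now use $v\le r''/r$ and (A.3).

(c) The function $\delta_-$ is nonincreasing. Its mean square above $t_K$ is therefore no larger than its mean square below $t_K$. The first term is thus at most $\Lambda\Pr(Y>t_K)/\Pr(Y\le t_K)$, which is $o(1)\Lambda$ by (a). The second term is symmetric.

(d) If $a=0$, take $g=0$. Otherwise, (A.3) gives $K\int_I(\delta-r')^2m=K\int_I\delta^2(1-r)^2m\le\eta\Lambda$. It therefore suffices to approximate $r'$. Let

$$H^2=\int_{-\bar t}^{\bar t}r'^2\phi\le2\Lambda/K.$$

Since $r'$ is nondecreasing, $|r'(t)|\ge|r'(0)|$ on one side of zero. Hence $r'(0)^2\le CH^2$.

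Write $r'(t)=r'(0)+tq(t)$, where $q(t)=\int_0^1r''(xt)\,dx$. This is a positive mixture of exponentials, so $\log q$ is convex. Put $f(t)=q(t)e^{-t^2/4}$. Then $\int_{-\bar t}^{\bar t}t^2f^2\le CH^2$.

Convexity of $\log q$ gives $f(t\pm2)\ge f(t)\exp\{\pm2f'(t)/f(t)-1\}$. Therefore

$$f(t)+|f'(t)|\le C\{f(t+2)+f(t-2)\}.\tag{A.4}$$

Applying (A.4) for $|t|\le1$ shows that $\int_{-\bar t}^{\bar t}(1+t^2)f^2\le CH^2$. Applying it on all of $I$ then shows that $\int_I(1+t^2)(f^2+f'^2)\le CH^2$.

It follows that $h(t)=r'(t)e^{-t^2/4}=r'(0)e^{-t^2/4}+tf(t)$ satisfies $\int_Ih'^2\le CH^2$. Let $\bar h$ be the cellwise average of $h$, and take $g=\bar h\,e^{t^2/4}$ on $I$. The cells have length at most $\eta$, so Poincaré's inequality gives

$$\int_I(r'-g)^2m\le2\int_I(r'-g)^2\phi\le C\int_I(h-\bar h)^2\le C\eta^2\Lambda/K.\qquad∎$$

**Lemma 5.** *Let $K\ge C_\eta$. Let $P$ project onto $V_2(A,\eta)$ if $\Lambda\le L^3$, and onto $V_1(A,\eta)$ otherwise. Then*

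$$E(\Lambda-\|Pa\|^2)_+\le C\eta\Lambda+C_\eta L.$$

*The expected rank of $P$ is at most $C\sqrt L/\eta$ in the first case and $CL/\eta$ in the second.*

*Proof.* The bounds on the rank follow from Lemma 3, Lemma 4(a), and Jensen's inequality applied to the logarithm of the number of $A_i$ outside $I$.

We construct a vector $u=u^+-u^-+g(A)$ in the range of $P$.

- For $V_1$, let $u^+$ be the top-block average of $\delta_+(A)$, let $u^-$ be the bottom-block average of $\delta_-(A)$, and let $g=0$.
- For $V_2$, form these averages on $\{A_i>t_K\}$ and $\{A_i<-t_K\}$ respectively, set them to zero elsewhere, and take $g$ from Lemma 4(d).

In both cases $u^+$ and $-u^-$ lie in $\mathcal M(A)$ and have norm at most $\|\delta(A)\|$. Lemmas 3 and 4(c),(d) give $E\|\delta(A)-u\|^2\le C\eta\Lambda$. By (A.1) and Lemma 4(b), $E|e'g(A)|\le C\sqrt\Lambda$. Now

$$\begin{aligned}\|Pa\|^2&\ge2a'u-\|u\|^2=\|\delta(A)\|^2-\|\delta(A)-u\|^2+2e'u\\&\ge\|\delta(A)\|^2-\|\delta(A)-u\|^2-4\Xi\|\delta(A)\|-2|e'g(A)|.\end{aligned}$$

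Lemmas 1(d) and 2 then give

$$E(\Lambda-\|Pa\|^2)_+\le C\sqrt{L(\Lambda+1)}+C\eta\Lambda+C\sqrt\Lambda\,(L+\sqrt{L\Lambda})^{1/2}.$$

Young's inequality completes the proof. ∎

### Proof of Theorem 1

The rule $\delta(\hat b)$ is equivariant, so $\Lambda\le\Gamma$.

An equivariant rule has the same risk at every permutation of $b$. Its risk thus equals its Bayes risk under the prior that is uniform over these permutations. The posterior mean $g^*$ for this prior is itself equivariant, so it is the best equivariant rule. For every equivariant $\tilde b$,

$$\Gamma(b)=E\|g^*\|^2,\qquad\Gamma(b)-ED(b,\tilde b)=E\|\tilde b-g^*\|^2.\tag{A.5}$$

Pair each permuted vector $a$ with the one obtained by exchanging its entries $i$ and $j$. The ratio of their posterior weights is $\exp\{(a_i-a_j)(\hat b_i-\hat b_j)\}$. Hence $g_i^*\ge g_j^*$ whenever $\hat b_i\ge\hat b_j$. So $g^*\in\mathcal M(\hat b)$, and $\Gamma\le\Gamma^*$.

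For any $u\in\mathcal M(\hat b)$,

$$D(b,u)\le2(\|\delta(\hat b)\|+\Xi)\|u\|-\|u\|^2\le(\|\delta(\hat b)\|+\Xi)^2.$$

By Lemma 2,

$$\Gamma^*\le(1+\eta/2)\Lambda+C\eta^{-1}(L+\sqrt{L\Lambda})\le(1+\eta)\Lambda+C\eta^{-3}L.\qquad∎$$

### Proof of Theorem 2

Let $\xi^{(j)}=B^{(j)}-\sqrt{\tau_j}\,b$, and define

$$\Delta_0=\max_{j,k}\tau_j^{-1/2}\big(\|P_{jk}\xi^{(j)}\|-\sqrt{d_{jk}}-j\big)_+.$$

Given $A^{(j)}$, the variable $\|P_{jk}\xi^{(j)}\|$ has a chi distribution with $d_{jk}$ degrees of freedom. It exceeds $\sqrt{d_{jk}}+x$ with probability at most $e^{-x^2/2}$. Hence $E\Delta_0^2\le C\sum_jjLe^{-j^2/2}\le CL$.

Let $\ell=\|\hat b^{REB}\|=\max_{j,k}(\ell_{jk})_+$. If $\ell>0$, put $w=\hat b^{REB}/\ell$. For the selected pair,

$$\sqrt{\tau_j}\,b'w\ge\|P_{jk}B^{(j)}\|-\|P_{jk}\xi^{(j)}\|,$$

so $b'w\ge\ell-\Delta_0$. Whether or not $\ell>0$, it follows that

$$D(b,\hat b^{REB})\ge\ell^2-2\ell\Delta_0.\tag{A.6}$$

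Now fix an integer $j\ge2$, set $\eta=1/j$, and take $K$ large given $j$. Let $a=\sqrt{1-\tau_j}\,b$. Choose $k=2$ if $\Lambda(a)\le L^3$ and $k=1$ otherwise. By (2.7),

$$\ell\ge\|P_{jk}b\|-\Delta,\qquad\Delta=2\tau_j^{-1/2}(\sqrt{d_{jk}}+j)+\Delta_0.$$

Combine this with (A.6), Young's inequality and $\|P_{jk}b\|\ge\|P_{jk}a\|$ to get

$$D(b,\hat b^{REB})\ge(1-2\eta)\|P_{jk}a\|^2-2\Delta^2/\eta.$$

Lemma 5 gives $E\Delta^2\le C_\eta L^{3/2}$ if $k=2$. If $k=1$, it gives $E\Delta^2\le C_\eta L^2\le C_\eta\Lambda(a)/L$. Using the main bound of Lemma 5, for large $K$,

$$E[\Lambda(a)-D(b,\hat b^{REB})]_+\le C\eta\Lambda(a)+C_\eta L^{3/2}.$$

Since $L\tau_j=\eta$, Lemma 1(c) gives $0\le\Lambda(b)-\Lambda(a)\le C\eta(\Lambda(b)+1)$. Theorem 1 gives $\Gamma^*(b)-\Lambda(b)\le\eta\Lambda(b)+C_\eta L$. Add the three bounds, use $\Lambda(b)\le\Gamma(b)$, and choose $j$ large enough to absorb the absolute constant. ∎

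### Proof of Theorem 3

**The prior.** Fix $M\ge1$ and an integer $n\ge2$. Let $J=\lfloor\sqrt L/(40n)\rfloor$. For $1\le j\le nJ$, define

$$\mu_j=\frac{\sqrt L}{20}+2j\le\frac{\sqrt L}{10},\qquad w_j=\sqrt{M/K}\,e^{-\mu_j^2/2},\qquad\psi_j(t)=w_j\mu_je^{\mu_jt-\mu_j^2/2}.$$

For $z\in[0,2]^{nJ}$, let $G_z$ put mass $z_jw_j$ at each $\mu_j$ and the remaining mass at zero. A subscript $z$ refers to the prior $G_z$, and $\Lambda_z=K\int\delta_z^2m_z$.

Divide the indices into $J$ groups of size $n$. Independently in each group, choose one *active* index uniformly at random. Let $\omega\in\{0,1\}^{nJ}$ indicate the active indices. Given $\omega$, draw the $b_i$ i.i.d. from $G_\omega$.

**Approximation by quadratic forms.** With $r_z=m_z/\phi$, we have $r_z\ge1/2$ and $r_z'=\sum_jz_j\psi_j$. The $L^8(\phi)$ norm of $e^{\mu t-\mu^2/2}$ is $e^{7\mu^2/2}$. For large $K$, each of $r_z-1$, $r_z'$ and $\psi_j$ therefore has $L^8(\phi)$ norm at most $K^{-0.46}$.

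Define the matrix

$$H_{jk}=K\int\psi_j\psi_k\phi=M\mu_j\mu_ke^{-2(j-k)^2}.$$

The matrix with entries $e^{-2(j-k)^2}$ is diagonally dominant, so the eigenvalues of $H$ lie in $[cML,CML]$. Hölder's inequality gives, uniformly in $z$,

$$\Lambda_z=K\int\frac{r_z'^2}{r_z}\phi=z'Hz+O(K^{-0.38}),\qquad K\int(\delta_z-r_z')^2m_z=O(K^{-0.84}).\tag{A.7}$$

Let $\Psi$ be the matrix with entries $\psi_j(\hat b_i)$. Given $\omega$, each entry of $\Psi'\Psi-H$ has mean $O(K^{-0.38})$ and variance $O(K^{-0.84})$, again by Hölder's inequality. There are at most $L$ entries.

Let $p=E(\omega\mid\hat b)$. Since $E(b\mid\hat b,\omega)=\delta_\omega(\hat b)$, (A.7) and Jensen's inequality give $E\|E(b\mid\hat b)-\Psi p\|^2=O(K^{-0.84})$. Define the average gain of the rule that knows $\omega$, and the Bayes gain, by $\bar\Lambda=E\Lambda_\omega$ and $\bar B=E\|E(b\mid\hat b)\|^2$. We obtain

$$\bar\Lambda=E\omega'H\omega+o(1),\qquad\bar B=Ep'Hp+o(1).$$

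The bounds on the eigenvalues of $H$ now give

$$\frac{\bar B}{\bar\Lambda}\le C\,\frac{E\|p\|^2}{J}+o(1),\qquad1-\frac{\bar B}{\bar\Lambda}\ge c\,\frac{E\|\omega-p\|^2}{J}-o(1).\tag{A.8}$$

**The active indices cannot be identified.** Within a group, $E\sum_kp_k^2$ is the expected posterior probability of the true index. It is at most the probability that the best guess of this index is correct. That probability can only rise if the active indices of the other groups are revealed, so we condition on them.

Let $m_k$ be the marginal density of $\hat b_i$ when $k$ is active. Let $m_0$ be the density when the group has no active index. Since $m_0\ge\phi/2$,

$$\int\frac{(m_k-m_0)^2}{m_0}\le2w_k^2e^{\mu_k^2}=\frac{2M}{K}.$$

The likelihood ratios $\mathrm{LR}_k=\prod_im_k(\hat b_i)/m_0(\hat b_i)$ thus satisfy $E_0\mathrm{LR}_k^2\le e^{2M}$. The best guess is correct with probability $n^{-1}E_0\max_k\mathrm{LR}_k\le e^Mn^{-1/2}$. Hence

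$$E\|p\|^2\le Je^Mn^{-1/2}.\tag{A.9}$$

If $n=2$, the same chi-square bound gives $\int\sqrt{m_1m_2}\ge1-4M/K$. The error probability of the best guess is at least one quarter of the squared affinity of the product measures. For large $K$ this is at least $e^{-8M}/5$. Hence

$$E\|\omega-p\|^2=J-E\|p\|^2\ge Je^{-8M}/5.\tag{A.10}$$

**Passing to fixed coefficients.** Each $Kw_j$ is at least $K^{0.49}$. Outside an event of probability $o(K^{-3})$, the empirical distribution of $b$ is therefore some $G_z$ with $z_j\in[1/2,2]$ for all active $j$. By (A.7), we then have

$$\Gamma(b)\ge\Lambda(b)\ge c_0ML^{3/2}/n$$

for an absolute constant $c_0>0$.

Suppose that $\lambda\le c_0M/n$ and that $\tilde b$ guarantees a share $q\in[0,1]$ on $\{\Gamma\ge\lambda L^{3/2}\}$. Project $\tilde b$ onto the cube $[0,\sqrt L]^K$. This does not lower its gain for any $b$ in that cube, and it ensures $D\ge-KL$ there. Also $\Gamma\le KL$ on the cube. Averaging over the prior,

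$$\bar B\ge ED(b,\tilde b)\ge qE\Gamma(b)-o(1)\ge q\bar\Lambda-o(1).$$

The last step holds because $\delta_\omega(\hat b)$ is equivariant for each $\omega$. Thus $Q_K(\lambda)\le\bar B/\bar\Lambda+o(1)$.

If $\lambda\le c_0/2$, take $M=1$ and $n=\lfloor c_0/\lambda\rfloor$. Then (A.8) and (A.9) give the bound $C\sqrt\lambda$. For larger $\lambda$ that bound is trivial after enlarging $C$.

For any $\lambda$, take $n=2$ and $M=\max\{1,2\lambda/c_0\}$. Then (A.8) and (A.10) give the bound $1-e^{-C(1+\lambda)}$. The final sentence of the theorem follows from these bounds, the monotonicity of $Q_K$, and Theorem 2. ∎

### Proof of Theorem 4

First replace $\tilde\sigma$ in (4.1) by a nonrandom sequence $s$ with $\log(s/\sigma)=O(K^{-1/2})$. Put

$$\kappa=\sqrt{1+L^{-2}},\qquad x=(\hat b/s+W_0/L)/\kappa,\qquad a=b/(s\kappa).$$

We claim that the law of $x$ is contiguous to $N(a,I_K)$.

In case (a), $x$ is normal with mean $a$ and covariance $\{1+O(K^{-1/2})\}I_K$. Its chi-square divergence from $N(a,I_K)$ is bounded, which proves the claim.

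In case (b), condition on $\varepsilon$. Then $\hat b-b$ consists of the first $K$ coordinates of a uniform point on the sphere of radius $\|\varepsilon\|$ in $\mathbb R^T$. Let $f_\nu$ be the $\chi^2_\nu$ density. The density of $\hat b-b$ relative to $N(0,T^{-1}\|\varepsilon\|^2I_K)$ is at most

$$\sup_uf_{T-K}(u)/f_T(T)\le C(1-\rho)^{-1/2}.$$

Adding independent noise preserves this bound. The argument for case (a) then applies on events $|\,\|\varepsilon\|^2/T-\sigma^2|\le MT^{-1/2}$, whose probability is near one for large $M$.

In case (c), fix a measurable set $S$. The function $u\mapsto\Pr(u+sW_0/L\in S)$ has third directional derivatives bounded by $C(L/s)^3$. Replace the errors one at a time by independent $N(0,\sigma^2)$ variables, as in Lindeberg's method. The first two conditional moments agree. The total variation distance from case (a) is therefore at most a constant times

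$$L^3T^{-3/2}\sum_t\|X_t\|^3\le KL^3\max_t\|X_t\|/\sqrt T\to0.$$

This proves the claim in all three cases.

Lemma 1(c) and Theorem 1 give $s^2\Gamma(a)/\Gamma_\sigma(b)\to1$. Theorem 2, Markov's inequality and contiguity show that $D(a,\hat b^{REB}(x))\ge(1-\eta)\Gamma(a)$ with probability tending to one. Because $\kappa\ge1$,

$$D(b,s\hat b^{REB}(x))\ge s^2D(a,\hat b^{REB}(x))$$

whenever the right side is positive. The conclusion thus holds for every such sequence $s$. It follows that it holds for $s=\sigma e^{U/\sqrt K}$, which is independent of the data.

In all three cases $\log(\hat\sigma/\sigma)=O_p(K^{-1/2})$. In (a) and (b) this follows from the chi-square and beta distributions of the residual sum of squares. In (c), $\hat\sigma^2-\sigma^2=O_p(T^{-1/2}+K/T)$, and $K^3/T\to0$ because $\max_t\|X_t\|^2\ge K$.

Condition on data for which $|\log(\hat\sigma/\sigma)|\le M/\sqrt K$. The density of $\tilde\sigma$ is then at most $e^M$ times that of $\sigma e^{U/\sqrt K}$. So the failure probability is at most

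$$\Pr\{|\log(\hat\sigma/\sigma)|>M/\sqrt K\}+e^M\,o(1).$$

Let $K\to\infty$ and then $M\to\infty$. ∎

### Proof of Theorem 5

By scaling, take $\sigma=1$.

*Part (a).* Let $s^2=1+\|\beta\|^2$. Given $y$, the $X_t$ are independent $N(\beta y_t/s^2,\ I_K-\beta\beta'/s^2)$. Therefore

$$X'y/\|y\|\ \big|\ y\ \sim\ N(a,\ I_K-\beta\beta'/s^2),\qquad a=\frac{\|y\|}{\sqrt T\,s^2}\,b.$$

This law is within $C\|\beta\|^2\to0$ of $N(a,I_K)$ in total variation. Also $a=\{1+o_p(1/L)\}b$, so Lemma 1(c) and Theorem 1 give $\Gamma(a)/\Gamma(b)\to1$ in probability.

Let $u=\hat b^{REB}(X'y/\|y\|)$. Theorem 2, applied conditionally on $y$, gives $D(a,u)\ge(1-o_p(1))\Gamma(b)$. Together with (A.5), it also gives $\|u\|^2=O_p(\Gamma(b))$. Finally, $b$ and $\tilde b$ are scalar multiples of $a$ and $u$ with factors $1+o_p(1)$. Hence

$$D(b,\tilde b)=(1+o_p(1))D(a,u)+o_p(1)\|u\|^2,$$

which proves (a).

*Part (b).* To estimate coefficient $i$, reveal all the other coefficients. This can only increase the Bayes gain. What remains is one Gaussian observation on coefficient $i$, with precision $s_i=T^{-1}\sum_tX_{ti}^2\sim\chi^2_T/T$. The total Bayes gain is thus at most $E[\Lambda(\sqrt{s_1}\,b)/s_1]$.

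The function $s\mapsto\Lambda(\sqrt s\,b)/s$ is nondecreasing and bounded by $\|b\|^2$, which is at most $T$ for large $K$. Also $\Pr(s_1>1+T^{-1/3})\le\exp(-T^{1/3}/8)$. Since $LT^{-1/3}\to0$, Lemma 1(c) bounds the Bayes gain by $(1+o(1))(\Lambda(b)+1)+o(1)$. Now use $\Lambda(b)\le\Gamma(b)\to\infty$. ∎
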